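\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\newtheorem*{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Lap}{\mathrm{Lap}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Xh}{X_{\mathrm{hi}}}
\newcommand{\Xl}{X_{\mathrm{lo}}}

\title{Hyperparameter Tuning with Doubling Step\\ Does Not Pay for Its Gains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ding and Wu tune hyperparameters by repeatedly testing a noisy utility threshold, doubling its increment after a success and halving it after a failure. If each test is $\eps_0$-differentially private and the utility can gain $N$ units, they bound the privacy loss by $\tilde O(\sqrt N)\eps_0$. They interpret this dependence as an unavoidable price of utility, and their simulations suggest that it improves to $\tilde O(\sqrt{\log N})\eps_0$. We ask how much the selected hyperparameter actually reveals. For the unmodified algorithm, the answer is $\Theta(\min\{\log N,\log(1/\delta)\})\eps_0$ whenever $N\ge4$, $\eps_0\le1$ and $0\le\delta\le(\eps_0/16)^2$. Thus the loss is logarithmic in the gain under pure differential privacy, and it is bounded independently of the gain for every fixed $\delta>0$. No accounting method that protects the outcomes of the tests can give the latter conclusion.
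\end{abstract}

\section{Introduction}
A model trained with differential privacy (DP)~\cite{dmns} can still leak information through its hyperparameters, because they are usually chosen on the same data~\cite{ps}. Composition over all trials is expensive. Cheaper alternatives assume that the learner is stable~\cite{cv}, or select the best of a random number of private runs~\cite{lt,ps}. Ding and Wu~\cite{dw} take another route. They train each candidate $s\in\mathcal S$ on $k$ disjoint parts of the data and average the validation accuracies, so that the resulting utility $u_s\in[0,1]$ has sensitivity $1/k$, as in~\cite{nrs}. They then run Algorithm~\ref{alg}, in which every iteration is a call to AboveThreshold~\cite{dnrrv,dr}. With
\[
N=\lceil(1-u_0)/g\rceil ,
\]
the largest possible gain in units of $g$, the loop can make order $N$ calls. Advanced composition~\cite{drv} gives their bound of $\tilde O(\sqrt N)\eps_0$.

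Sharper accountants are now available, notably target charging~\cite{cl} and its recent adaptive extension~\cite{atc}. Like composition, they protect the entire sequence of test outcomes, whose privacy loss we show to be unbounded in $N$. Existing analyses with a hidden state do not apply either. Those in~\cite{lt,ps} use identically distributed trials with a fixed threshold or a data-independent stopping rule, and amplification by iteration~\cite{fmtt,at} uses contractive updates. In Algorithm~\ref{alg}, the thresholds and the stopping time depend on the data, and the step can grow exponentially. Moreover, several sparse vector variants with no limit on the number of positive answers are known not to be private~\cite{lsl}.

In this paper, we determine the privacy loss of the selected candidate up to a constant factor; see Table~\ref{tab}. The gain contributes only a logarithmic factor, and even that is capped at $\log(1/\delta)$. Since $\min\{a,b\}\le\sqrt{ab}$, this proves and strengthens the scaling that Ding and Wu inferred from simulation. Our subject is the cost of this adaptive search. Selection by other means was already known to need no dependence on $N$, either by the exponential mechanism~\cite{mt} or by differently scheduled threshold tests~\cite{afnntz}.

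\begin{table}[ht]
\centering
\caption{Privacy loss of Algorithm~\ref{alg} in units of $\eps_0$.}
\label{tab}
\begin{tabular}{llcc}
\toprule
Analysis & Protects & $\delta=0$ & Small $\delta>0$\\
\midrule
Composition~\cite{dw} & all outcomes & $O(N)$ & $\tilde O(\sqrt N)$\\
Simulation~\cite{dw} (unproved) & all outcomes & -- & $\tilde O(\sqrt{\log N})$\\
Any accountant, e.g.~\cite{cl,atc} & all outcomes & unbounded in $N$ & unbounded in $N$\\
This paper & the output & $\Theta(\log N)$ & $\Theta(\min\{\log N,\log\frac1\delta\})$\\
\bottomrule
\end{tabular}
\end{table}

\begin{algorithm}[ht]
\caption{The search loop of Ding and Wu~\cite{dw}}
\label{alg}
\KwIn{Utilities $(u_s)_{s\in\mathcal S}$ of sensitivity $1/k$; parameter $\eps_0$; granularity $g$; initial utility $u_0<1$.}
$s^*\leftarrow\emptyset$,\quad $u\leftarrow u_0$,\quad $j\leftarrow0$\;
\While{$j\ge0$ and $u<1$}{
$x\leftarrow u+2^jg$\;
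Draw $\rho\sim\Lap(2/(k\eps_0))$ and, for each $s$, $\gamma_s\sim\Lap(4/(k\eps_0))$\;
\eIf{some $s$ has $u_s+\gamma_s\ge x+\rho$}{
$s^*\leftarrow$ the first such $s$,\quad $u\leftarrow x$,\quad $j\leftarrow j+1$\tcp*{success}
}{
$j\leftarrow j-1$\tcp*{failure}
}
}
\Return{$s^*$}
\end{algorithm}

\section{Privacy Loss of the Doubling Step}
The proof separates three parts of a run. While $u$ is well below the best utility, few tests with large steps have an uncertain outcome, and we charge for that uncertainty in the spirit of~\cite{hr,cl}. Once $u$ is high, the output distribution is within a constant factor of a fixed softmax. A bound in total variation then becomes a multiplicative bound, as in amplification by mixing~\cite{bbgg}. The main difficulty is the third part, the arbitrarily many tests whose steps are far smaller than the noise. We show that the output depends on them through little more than whether the search survives them.

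\begin{theorem}
There is a universal constant $C$ such that the following hold for all $g$, $u_0$, $\eps_0\in(0,1]$ and $\delta\in[0,1/2]$, with $1/0=\infty$.
\begin{enumerate}
\item[(i)] For every $k$ and $\mathcal S$, Algorithm~\ref{alg} is $\big(C\eps_0\min\{\log(N+1),\log(1/\delta)\},\,\delta\big)$-DP.
\item[(ii)] If Algorithm~\ref{alg} with two candidates is $(\eps,\delta)$-DP for every $k$ and all utilities of sensitivity $1/k$, then
\[
\eps\ge\frac{\eps_0}{8}\Big(\Big\lfloor\log_2\min\Big\{N,\frac{\eps_0}{16\delta}\Big\}\Big\rfloor-1\Big).
\]
\end{enumerate}
\end{theorem}

The final private training run in~\cite{dw} adds its own parameters by basic composition.

\begin{proof}
Throughout, $C$ is a universal constant that may change from line to line. Steps 1--4 collect estimates, Step 5 proves the $\log(N+1)$ bound, Steps 6--8 prove the $\log(1/\delta)$ bound, and Step 9 proves (ii).

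\medskip\noindent\textbf{Step 1: one test.}
Multiply the utilities, the thresholds and $g$ by $k\eps_0/2$. Then $\rho\sim\Lap(1)$ and $\gamma_s\sim\Lap(2)$, and neighboring inputs satisfy $\max_s|u_s-u_s'|\le\eps_0/2$. We prove (i) for any two real vectors at this distance, using primes for the second. Translate the axis so that the numbers $w_s=e^{u_s/2}$ sum to one. The stopping value $1$ becomes a number $b$, which we call the \emph{cap}.

Let $p_s(x)$ be the probability that a test at threshold $x$ accepts $s$. Put $p=\sum_sp_s$, $q=1-p$ and $\pi_s=p_s/p$. The function $p$ is strictly decreasing, and shifting $\rho$ shows that $\log p$, $\log q$ and $\log p_s$ are $1$-Lipschitz. In particular, $\TV(\pi(x),\pi(y))\le2|x-y|$. The value $p'(x)$ lies between $p(x\pm\eps_0/2)$, and one test is $\eps_0$-DP~\cite[Theorem 3.23]{dr}. Hence
\begin{equation}\label{one}
|\log(p/p')|\le\eps_0/2,\qquad|\log(q/q')|\le\eps_0/2,\qquad|\log(\pi_s/\pi_s')|\le2\eps_0 .
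\end{equation}

Condition on $x+\rho=y$ and put $a_s=w_se^{-y/2}/2$. The probability that $u_s+\gamma_s<y$ is $1-a_s$ if $a_s\le1/2$ and $1/(4a_s)$ otherwise. In both cases it lies in $[1-a_s,1/(1+a_s)]$. So the test fails with probability at most $1/\sum_sa_s$. It accepts $s$ with probability at most $a_s$, and at least $a_s/2$ if $y\ge0$. Since $\E e^{\pm\rho/2}=4/3$ and $\E[e^{-\rho/2};\rho\ge0]=1/3$,
\begin{equation}\label{tails}
q(x)\le\tfrac83e^{x/2},\qquad p_s(x)\le\tfrac23w_se^{-x/2},\qquad p_s(x)\ge\tfrac1{12}w_se^{-x/2}\ \text{ if }x\ge0 .
\end{equation}
It follows that $1/12\le p(0)\le2/3$ and $q(-9)\le1/32$. With the Lipschitz bounds we also get
\begin{equation}\label{soft}
w_s/C\le\pi_s(x)\le Cw_s\qquad\text{for }x\ge-10 .
\end{equation}

The \emph{position} $u$ and the \emph{level} $j$ form a Markov chain, driven by the outcome bits ($1$ for success). Put $h_j=2^jg$. A level $j\ge0$, or a test at that level, is \emph{fine} if $h_j<1$ and \emph{coarse} otherwise. Let $U$ be the final position. Given all the bits, the output is $\emptyset$ if the first test failed, and otherwise it has law $\pi(U)$. Define $V(u,j)=\E\,\pi(U)$ for the chain started at $(u,j)$, where $U=u$ if $u\ge b$ or $j=-1$. We also use the \emph{uncapped} chain, which stops only at level $-1$. From its path, $U$ is recovered as the first position at least $b$, or the last position if there is none.

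\medskip\noindent\textbf{Step 2: counting tests.}
The bounds \eqref{coarse} and \eqref{fine} below hold from every state, with or without the cap. They do not involve the origin, so they hold for every utility vector. Write $x_t$ for the threshold of test $t$. First,
\begin{equation}\label{coarse}
\E\sum_{t\text{ coarse}}p(x_t)q(x_t)=\E\sum_{t\text{ a coarse success}}q(x_t)\le C .
\end{equation}
To see the inequality, consider the probability of a further coarse success from position $u$. The chain must either succeed on its way down through the coarse levels or rise again from a fine level. All later tests succeed with probability at most $p(u)$. By comparison with a random walk, the probability is therefore at most
\[
\sum_{j\text{ coarse}}p(u+h_j)+p(u)/q(u).
\]
By \eqref{tails}, this is at most $1/2$ once $u$ exceeds a universal constant $c_1$. So the expected number of coarse successes above $c_1$ is at most $2$. The thresholds of coarse successes are at least $1$ apart, so those below $c_1$ contribute at most $C$, again by \eqref{tails}.

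Next let $Z_i$ be the number of successes at a fine level $i$. Each one after the first is a return to level $i+1$ following a failure there. A test at level $i+1$ from position $u$, with threshold $x=u+h_{i+1}$, fails and is followed by a return with probability at most
\[
q(x)\min\{1,p(u)/q(u)\}\le e^{2h_{i+1}}\min\{p(x),q(x)\}.
\]
Summing over these tests gives
\begin{equation}\label{rec}
\E Z_i\le1+e^{2h_{i+1}}\E Z_{i+1}.
\end{equation}
At the highest fine level, the same sum gives $\E Z_i\le C$, by \eqref{coarse} and $\min\{p,q\}\le2pq$. The fine steps sum to at most $2$. Hence, if tests can occur at no more than $n\ge1$ fine levels $\ge i$, then
\begin{equation}\label{fine}
\E Z_i\le Cn,\qquad \E\sum_{t\text{ at levels }\ge i}p(x_t)q(x_t)\le Cn^2 .
\end{equation}
These arguments also show that the uncapped chain stops almost surely.

\medskip\noindent\textbf{Step 3: rising by one level.}
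An \emph{attempt} at a fine level $l$ runs the uncapped chain from level $l$ until it reaches $l+1$ or $-1$. Its \emph{record} is its bit string in the first case and the symbol $\dagger$ in the second. Let $\mu_{l,r}$ be the law of the record when the bits are instead independent Bernoulli$(r)$. We claim the following.
\begin{enumerate}
\item[(a)] In both models, the expected displacement during the attempt is at most $Ch_l$.
\item[(b)] $\TV(\mu_{l,r},\mu_{l,r'})\le6|r-r'|$.
\item[(c)] The record of an attempt from position $u$ is within total variation $Ch_l^{1/3}$ of $\mu_{l,p(u)}$.
\end{enumerate}

For (a), note that $Z_l\le1$ during the attempt. For $i<l$, every success at level $i$ is a return, so \eqref{rec} holds without the additive $1$, in both models. Thus $\E Z_i\le e^4$, and $\sum_{i\le l}h_i\le2h_l$.

For (b), a record with $m$ failures has probability $rz^m$, where $z=r(1-r)$. The number of such records is at most the Catalan number $c_m$, and $\sum_mc_mz^m=1/\max\{r,1-r\}$. The differences $z^m-z'^m$ all have the same sign, so
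\[
\sum_mc_m|rz^m-r'z'^m|\le2|r-r'|+\Big|\frac1{\max\{r,1-r\}}-\frac1{\max\{r',1-r'\}}\Big|\le6|r-r'|.
\]

For (c), drive both models by the same uniform variables. By (a), their bits differ within the first $t$ tests with probability at most $Cth_l$. Since $p$ is decreasing, the level of the chain never exceeds that of the unstopped Bernoulli$(p(u))$ walk. If the first $t$ bits agree, the records can therefore differ only if this walk first reaches $l+1$ at a finite time after $t$. That has probability at most $\sum_{2m+1>t}c_m4^{-m}\le C/\sqrt t$. Take $t=\lceil h_l^{-2/3}\rceil$.

\medskip\noindent\textbf{Step 4: discarding the last descent.}
Let $J$ be $0$ or a fine level, and let $n$ be one plus the number of fine levels $\ge J$. Put $\tau=h_J^{1/3}$ if $J>0$, and $\tau=0$ if $J=0$. Run the uncapped chain from a level $\ge J$. If $J>0$, each failure at level $J$ starts an attempt at level $J-1$, which we call a \emph{dive}. The expected number of dives is at most $1+\E Z_{J-1}\le Cn$. The \emph{trimmed transcript} consists of all bits except those of the last dive. By Step 3(a), computing $U$ from the trimmed transcript changes it by at most $Cn\tau$ in expectation.

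Let $\tilde p,\tilde q$ belong to another utility vector, with $|\log(p/\tilde p)|,|\log(q/\tilde q)|\le\zeta$. From a common starting state, the two trimmed transcripts $\omega,\tilde\omega$ satisfy
\begin{equation}\label{trim}
\TV(\omega,\tilde\omega)\le Cn(\zeta+\tau).
\end{equation}
To prove this, assume $\zeta\le1$, and consider the hybrid chain that uses $\tilde p$ at levels $\ge J$ and $p$ inside dives. Each test at a level $\ge J$ contributes at most $(p-\tilde p)^2/(\tilde p\tilde q)\le C\zeta^2pq$ to the relative entropy of the $p$-chain with respect to the hybrid. By \eqref{coarse}, \eqref{fine} and Pinsker's inequality, their distance is at most $Cn\zeta$. Now couple the hybrid with the $\tilde p$-chain, one dive at a time. By Step 3(b,c), each pair of records disagrees with probability at most $C(\zeta+\tau)$. The $\tilde p$-chain has at most $Cn$ dives in expectation, which proves \eqref{trim}.

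Suppose that the starting position is at least $-10$. On $[-10,\infty)$, the function $\pi_s$ obeys \eqref{soft} and is $Cw_s$-Lipschitz. Therefore $|\E\pi_s(U)-\E'\pi_s(U)|\le Cw_sn(\eps_0+\tau)$, while $\E'\pi_s(U)\ge w_s/C$. With \eqref{one}, this gives
\begin{equation}\label{late}
V_s(u,j)\le e^{2\eps_0}\big(1+Cn(\eps_0+\tau)\big)V_s'(u,j)\qquad(u\ge-10,\ j\ge J).
\end{equation}
By \eqref{one}, this also holds at every state where the loop has stopped. For $J=0$ there are no dives, and the argument applies directly to the capped chain. In that case $n$ need only count the levels at which that chain can make a test.

\medskip\noindent\textbf{Step 5: pure privacy.}
Let $L=\log_2(N+1)$. Reaching level $j$ requires a gain of at least $(2^j-1)g$, so the loop tests only at levels $j\le L$. Call a test \emph{early} if it is made from a position below $-10$. Let $T$ be the number of early tests, or $T=1$ if there are none. Apply \eqref{one} to the first $T$ bits, then \eqref{late} with $J=0$ to the rest of the run. Jensen's inequality gives
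\[
\Pr{}'[s^*=s]\ge\Pr[s^*=s]\exp\big(-C\eps_0L-\eps_0\E[T\mid s^*=s]\big).
\]
The output $\emptyset$ is covered by \eqref{one}. It remains to show that $\E[T\mid s^*=s]\le CL$ when $u_0<-10$.

Let $\bar y$ be the largest point of $u_0+g\mathbb Z$ strictly below $\min\{-10,b\}$, and put $Y=\min\{U,\bar y\}$. If $Y=u_0$, then $T=1$. So fix a grid point $y\in(u_0,\bar y]$, and let $\kappa=q(y)\le1/32$.

Suppose that the first $t$ tests are all made from positions $\le y$, and that $f$ of them fail at thresholds $\le y$. We claim that
\begin{equation}\label{count}
t\le8L+2f .
\end{equation}
During the first $t-1$ tests, track $d=1+(y-u)/g\in[1,N]$ and $\Phi=\max\{0,\log_2d-j-1\}$. Initially $\Phi\le L$. A success with $2^j>d/4$ multiplies $d$ by at most $3/4$ and does not raise $\Phi$, and there are at most $2.5L$ of these. Any other success lowers $\Phi$ by at least $1$. A failure raises $\Phi$ by at most $1$. If its threshold exceeds $y$, then $2^j\ge d$ and $\Phi$ stays at $0$. So these $t-1$ tests contain at most $3.5L+f$ successes. They contain no more failures than successes, and \eqref{count} follows.

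On $\{Y=y\}$, every early test is made from a position $\le y$. Counting bit strings gives
\[
\Pr[Y=y,\ T=t]\le2^t\kappa^{(t-8L)/2}\le\kappa^{t/4-4L}.
\]
Now consider the run that succeeds exactly at thresholds $\le y$. It ends at $y$, and by \eqref{count} it has at most $8L$ tests. Each of its outcomes has probability at least $\kappa$, so $\Pr[Y=y]\ge\kappa^{8L}$.

Finally, $\pi_s(U)$ is constant on $\{Y=y\}$ if $y<\bar y$. If $y=\bar y$, it varies by a factor of at most $Ce^{2|y|}\le\kappa^{-C}$, by Step 1. Bayes' rule yields
\[
\Pr[T=t\mid Y=y,\ s^*=s]\le\kappa^{t/4-CL}.
\]
Since $\kappa\le1/32$, the conditional mean of $T$ is $O(L)$. Averaging over $y$ shows that the loop is $C\eps_0L$-DP.

\medskip\noindent\textbf{Step 6: starting with a step that is not too small.}
Fix $\Lambda\ge1$, and call a quantity \emph{negligible} if it is at most $C\Lambda^2e^{-\Lambda/3}$. From now on, $J$ is the least level with $h_J\ge e^{-\Lambda}$. There are $O(\Lambda)$ fine levels $\ge J$, and $h_J<2e^{-\Lambda}$ if $J>0$. We show that, from every state with level $\ge J$ and for every set $E$ of outputs,
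\begin{equation}\label{mid}
V(E)\le e^{C\eps_0\Lambda}\big(V'(E)+\text{negligible}\big).
\end{equation}

Let $\ell_t$ be the log-likelihood ratio of bit $t$ given the past. By \eqref{one}, $|\ell_t|\le\eps_0$ and
\[
\E[\,|\ell_t|\mid\text{past}\,]\le C|p(x_t)-p'(x_t)|\le C\eps_0p(x_t)q(x_t).
\]
Let $K$ count the early failures that lead from a coarse level to a fine one. Their thresholds are below $-8$, where $q\le12pq$. By \eqref{coarse}, the sum
\[
A=K+\sum_{t\text{ early and coarse}}|\ell_t|/\eps_0
\]
has expectation at most $C$ from every state, and its increments are at most $2$. Markov's inequality and the strong Markov property give $\Pr[A\ge i(2C+2)]\le2^{-i}$, as in Khas'minskii's lemma.

An early fine test has threshold at most $-9$, so it fails with probability at most $1/32$. Among the first $m$ such tests, successes outnumber failures by at most $K+O(\Lambda)$. If $m$ is at least twice that bound, then at least $m/4$ of them fail, an event of probability at most $2^m32^{-m/4}=2^{-m/4}$.

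Thus, except with probability $e^{-\Lambda}$, both $A$ and the number of early fine tests are $O(\Lambda)$. The early bits then have log-likelihood ratio $O(\eps_0\Lambda)$. After them, either the loop has stopped, or its position is at least $-10$ and there are $O(\Lambda)$ fine levels at or above its level $j$. Applying \eqref{late} with $\min\{j,J\}$ in place of $J$ proves \eqref{mid}.

If $J\le1$, then \eqref{mid} applies right after the first test, and \eqref{final} below follows at once. So assume $J\ge2$.

\medskip\noindent\textbf{Step 7: simplifying the initial climb.}
The loop begins with attempts at levels $0,\dots,J-1$. Put
\[
r=p(u_0),\qquad I=\max\{0,\ J-\lceil9\Lambda/(1-r)\rceil\}.
\]
Draw independent records $R_l\sim\mu_{l,r}$ for $0\le l<J$. Let $\Xl$ and $\Xh$ be their total displacements over $l<I$ and $l\ge I$, counting $\dagger$ as zero, and put $X=\Xl+\Xh$. Step 3(a) gives $\E\Xl\le Ch_I$ and $\E X\le Ch_J$. The \emph{reduced mechanism} outputs
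\begin{itemize}
\item $\emptyset$, if $R_0=\dagger$;
\item a sample from $\pi(u_0)$, if $R_0\ne\dagger$ and some other record is $\dagger$;
\item a sample from $V(u_0+\Xh,J)$, otherwise.
\end{itemize}
For the neighboring input we use $r'$, $\pi'$ and $V'$ with the same $I$ and $J$. We claim that, on either input, the reduced mechanism is at negligible total variation distance from the loop.

First use $X$ in place of $\Xh$. Couple the actual records with $R_0,R_1,\dots$ in order. By Step 3, the first disagreement occurs at level $l$ with probability at most $Ch_l^{1/3}$, and these bounds sum to $Ch_J^{1/3}$. If the loop stops during the climb, at level $-1$ or at the cap, then $U$ is within the displacement of the climb from $u_0$. This contributes a further error of at most $Ch_J$. If $I=0$, the claim follows.

For $I\ge1$ we must still remove $\Xl$. This needs care, because a tiny shift can decide which jump crosses the cap. Let $\omega$ be an independent trimmed transcript from $(u_0,J)$. Let $U_\xi$ be the final position obtained by following its bits from $(u_0+\xi,J)$ and applying the cap. Shifting the start by $\xi\ge0$ amounts to replacing $p$ by $p(\cdot+\xi)$. By Step 4,
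\[
\TV\big(V(u_0+\xi,J),\ \E_\omega\pi(U_\xi)\big)\le C\Lambda(\xi+h_J^{1/3}).
\]
So it suffices to compare $U_X$ with $U_{\Xh}$. The two paths are translates of each other by $\Xl$. Hence $|U_X-U_{\Xh}|\le2\Xl+h_J$, unless the lower path has a success at a level $\ge J$ from a position in $[b-\Xl,b)$. Call this event a \emph{tie}.

To bound its probability, we show that every interval $B$ of length $\xi$ satisfies
\begin{equation}\label{anti}
\Pr[R_I,\dots,R_{J-1}\ne\dagger,\ \Xh\in B]\le(1+2\xi/h_I)\,e^{-\Lambda/2}.
\end{equation}
We use a Bernoulli decomposition, a standard device for anti-concentration (see~\cite{agkw}). For $l\ge1$, the records $1$ and $011$ each have probability at least $\beta=r^2(1-r)$, and their displacements differ by $h_l/2$. We may therefore generate $R_l$ by tossing, with probability $2\beta$, a fair coin between these two records.

Condition on the set $G$ of levels in $[I,J)$ that use a coin, and on the other records. Then $\Xh$ is uniform on $2^{|G|}$ points that are at least $h_I/2$ apart, so it falls in $B$ with probability at most $(1+2\xi/h_I)2^{-|G|}$. Also,
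\[
\E\big[2^{-|G|};\ R_I,\dots,R_{J-1}\ne\dagger\big]=\prod_{l=I}^{J-1}\big(\Pr[R_l\ne\dagger]-\beta\big)\le\Big(1-\frac{1-r}{9}\Big)^{J-I}.
\]
Here we used $\beta\ge(1-r)/9$ when $r\ge1/3$, and $\Pr[R_l\ne\dagger]\le r/(1-r)\le1/2$ otherwise. Since $1-r'\ge(1-r)/2$, this proves \eqref{anti} for both inputs.

The event $X>1$ has negligible probability. When $X\le1$, a tie requires $\Xh\in[b-z-\Xl,b-z)$ for some $z\in[b-1,b)$ from which the unshifted path of $\omega$ has a success at a level $\ge J$. At most one such success is coarse, and by \eqref{fine} the expected number of fine ones is $O(\Lambda^2)$. Condition on $\omega$ and $\Xl$, apply \eqref{anti}, and use $\E\Xl\le Ch_I$. The probability of a tie with $X\le1$ and no $\dagger$ is then $O(\Lambda^2e^{-\Lambda/2})$. This proves the claim.

\medskip\noindent\textbf{Step 8: privacy of the reduced mechanism.}
Let $\Omega$ equal $\emptyset$, $\dagger$ or $(R_I,\dots,R_{J-1})$ in the three cases of Step 7. Put $n=J-I$ and $\sigma=(1-r)/r$. By the gambler's ruin formula, the first $i$ records all avoid $\dagger$ with probability $\theta_i(r)=1/(1+\sigma+\dots+\sigma^i)$. A given tuple with $f$ failures in total therefore has probability $\theta_I(r)\,r^{n+f}(1-r)^f$.

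\emph{Case $u_0\ge-10$.} Here $1-r\ge e^{-10}/3$, so $n=O(\Lambda)$. For $I\ge1$, reflecting the walk gives $\theta_I(r)=\mu_{I-1,1-r}(\dagger)$. By Step 3(b),
\[
\TV(\Omega,\Omega')\le C\Lambda|r-r'|\le C\Lambda\eps_0r' .
\]
Given any value of $\Omega$ other than $\emptyset$, the probability of outputting $s$ obeys the bounds in \eqref{soft}. Also $\Pr[\Omega'\ne\emptyset]=r'$. So the probability of each $s$ is at most $1+C\Lambda\eps_0$ times its value when $\Omega$ is replaced by $\Omega'$. The output $\emptyset$ is covered by \eqref{one}.

\emph{Case $u_0<-10$.} Here $1-r\le1/32$, $1-r'\le1/16$ and $n(1-r)\le10\Lambda$. Moreover $|\log(r/r')|\le C\eps_0(1-r)$ and $|\log(\sigma/\sigma')|\le\eps_0$. For $\sigma\le1/2$, the logarithms of $\theta_I$ and of
\[
\Pr[\Omega=\dagger]=r-\theta_J(r)=\frac{\sigma^2(1-\sigma^{J-1})}{(1+\sigma)(1-\sigma^{J+1})}
\]
are $C$-Lipschitz in $\log\sigma$, uniformly in $I$ and $J\ge2$. So the log-likelihood ratio is $O(\eps_0)$ at $\emptyset$ and at $\dagger$, and it is $O(\eps_0(\Lambda+f))$ at a tuple with $f$ failures. For each $f\ge100\Lambda$, these tuples have total probability at most
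\[
\binom{n+2f}{f}(1-r)^f\le\Big(\frac e{10}+\frac e{16}\Big)^f\le2^{-f}.
\]
Thus the ratio is $O(\eps_0\Lambda)$ outside a set of negligible probability.

In both cases, replacing $\Omega$ by $\Omega'$ costs a factor $e^{C\eps_0\Lambda}$ and a negligible additive term. Next replace $\pi$ and $V$ by $\pi'$ and $V'$, using \eqref{one} and \eqref{mid}. With Step 7, we obtain
\begin{equation}\label{final}
\Pr[s^*\in E]\le e^{C\eps_0\Lambda}\big(\Pr{}'[s^*\in E]+C\Lambda^2e^{-\Lambda/3}\big).
\end{equation}
If $\eps_0$ is at most a small universal constant $c_0$, the additive term is at most $C\Lambda^2e^{-\Lambda/4}$. Taking $\Lambda$ to be a large multiple of $\log(1/\delta)$ proves the required bound.

For $c_0<\eps_0\le1$, divide the segment between the two utility vectors into $\lceil1/c_0\rceil$ equal pieces. Let $P$ and $P'$ be the probabilities of $E$ at the two ends of one piece. The bound just proved, with $\delta=P/2$, gives $P'\ge(P/2)^C$. Iterating gives the same inequality for the whole segment, with a larger $C$. So either $P\le\delta$ or $P/P'\le(2/\delta)^C$. This completes (i).

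\medskip\noindent\textbf{Step 9: the lower bound.}
Return to the original units, and let $n$ be the floor appearing in (ii). We may assume $n\ge2$. Put $x^*=u_0+(2^n-1)g<1$, and take
\[
u_1=u_1'=x^*-g/2,\qquad u_2=x^*,\qquad u_2'=x^*+1/k .
\]
Let $k\to\infty$. The number of tests stays bounded. In the limit, every threshold below $x^*$ accepts candidate $1$, every threshold above $x^*$ fails, and the threshold $x^*$ can only accept candidate $2$.

Let $Q_i$ be the state $(x^*-2^ig,\,i)$, from which the loop tests $x^*$. The first $n-1$ tests lead to $Q_{n-1}$. A success at $x^*$ makes the output $2$. For $i\ge1$, a failure at $Q_i$ is followed by a success at $x^*-2^{i-1}g$ and a failure at $x^*+2^{i-1}g$, which leads to $Q_{i-1}$. A failure at $Q_0$ stops the loop. So the output is $1$ exactly when the same threshold $x^*$ fails $n$ times.

On the first input, each of these failures has probability $1/2$. In the units of Step 1, $\gamma_2-\rho$ has density $(2e^{-|z|/2}-e^{-|z|})/6$, which is at least $1/8$ for $|z|\le1/2$. On the second input, each failure therefore has probability at most $(1-\eps_0/8)/2$. Privacy requires
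\[
2^{-n}-\delta\le e^{\eps}\,2^{-n}e^{-n\eps_0/8}.
\]
Since $1-2^n\delta\ge1-\eps_0/16\ge e^{-\eps_0/8}$, we conclude that $\eps\ge(n-1)\eps_0/8$.
\end{proof}

\noindent\textbf{Discussion.}
Hiding the test outcomes is essential. Fix $k$ and $\eps_0$, take $u_0=0$, and let all utilities be $0$ on one input and $1/k$ on the other. With enough candidates, $r=p(u_0)\ge0.9$, and $r'=p'(u_0)>r$. As $g\to0$, the first $t=\lfloor L/2\rfloor$ thresholds converge uniformly to $u_0$. Consider the event that the loop makes $t$ tests and at most $(r+r')t/2$ of them succeed. By gambler's ruin and Hoeffding's inequality, its probability is at least $8/9-o(1)$ on the first input and $e^{-\Omega(t)}$ on the second. So for every $\delta\le1/2$, the outcome bits have privacy parameter $\Omega(\log N)$, with a constant depending on $\eps_0$. This justifies the third row of Table~\ref{tab}.

The same estimates show that the loop is accurate, for which~\cite{dw} gives no guarantee. In the units of Step 1, let $y=\max_su_s-t$ with $t\ge10$, and suppose $u_0+g\le y$. Stopping with $U+g\le y$ requires either a coarse failure at a threshold $\le y+2$, or stopping before any coarse level is reached. Each has probability at most $Ce^{-t/2}$, the first by the identity in \eqref{coarse} together with \eqref{tails}, and the second by gambler's ruin. Otherwise \eqref{tails} gives $\pi_s(U)\le8e^{(u_s-y+g)/2}$. In the original units, the output is thus within $g+O(\log(2|\mathcal S|/\beta)/(k\eps_0))$ of the best utility with probability $1-\beta$, provided that $u_0$ is at least this far below the best utility.

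The constant in (i) is large and we have not optimized it, so the theorem gives the order of the loss rather than a numerical accountant. Part (ii) also shows that, in the worst case, the loop costs more than one call to the exponential mechanism with comparable accuracy.

\section{Conclusion}
We have determined the privacy loss of propose-test tuning with the doubling step up to a constant factor. It is logarithmic in the possible gain under pure differential privacy, and it stops growing at order $\eps_0\log(1/\delta)$ under approximate differential privacy. The square-root dependence on the gain is a feature of the composition bound, and the output does not incur it. The remaining logarithm is attained because the doubling rule can test the same borderline threshold once at every scale.

\end{document}
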